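\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Value}{\mathrm{VALUE}}
\newcommand{\CSSG}{\mathrm{CSSG}}

\title{Exact Nash Values in Undiscounted Zero-Sum Stochastic Games\\
with Bounded Action Sets via Turn-Based Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many turn-based games must be solved in order to solve a zero-sum stochastic game with simultaneous moves.
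For games with $n$ states and a fixed number $m$ of actions per agent, we give an algorithm that reaches accuracy $\epsilon$ after solving $O(n\ell^{m+1})$ turn-based games exactly.
Here $\ell$ is doubly logarithmic in both $1/\epsilon$ and the horizon $1/(1-\gamma)$.
No regularity of the equilibria is assumed.
This rate is fast enough to determine undiscounted values exactly.
For every fixed $m\ge2$, we prove that comparing the undiscounted value with a rational number is polynomial-time Turing equivalent to the threshold problem for simple stochastic games whose probabilities are given by arithmetic circuits.
For input length $N$, the comparison can be made with an expected $2^{O(\sqrt{n\log N})}N^{O(1)}$ unit-cost arithmetic operations.
\end{abstract}

\section{Introduction}

In a zero-sum stochastic game~\cite{shapley}, two agents with opposite interests act simultaneously at every state.
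Simultaneous moves force the agents to randomize, and they make the Nash value an algebraic number whose degree can be very large.
In a turn-based game, by contrast, pure policies suffice and the value solves a linear system.

Shapley's method and Minimax-Q~\cite{littman} handle simultaneous moves by solving a matrix game at every update.
Guan, Zhang and Tsiotras~\cite{gzt} proposed a different scheme.
They replace the minimax operator by a simpler operator built around a prior policy, and they use the resulting Q-function to revise the prior from time to time.
Their convergence theorem assumes that Nash policies are Lipschitz in the Q-function, which fails when two actions are nearly tied.
It leaves open how many revisions such a scheme needs in an arbitrary game.

Approximating the value is now known to be tractable.
Discounted values can be approximated in polynomial time~\cite{openai,fearnley}, and so can undiscounted values~\cite{acit}.
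For a discount factor written in binary, comparing the value \emph{exactly} with a threshold reduces to PosSLP~\cite{rmdp}, the problem of finding the sign of an integer given by an arithmetic circuit~\cite{allender}.

These results do not cover exact comparison in undiscounted games.
The known reduction to the discounted case makes both $\epsilon$ and $1-\gamma$ doubly exponentially small, so an algorithm that pays for $\log(1/\epsilon)$ or for $\log(1/(1-\gamma))$ takes exponentially many steps.
The problem is PosSLP-hard already with two actions per agent~\cite{ac}, and the exact algorithms of~\cite{hklmt,ob} are at least exponential in the number of states.

We propose an algorithm, Sequential Turn-based Approximation (STA), whose number of revisions is polynomial in the number of states and in the \emph{double} logarithms of both quantities.
As in~\cite{gzt}, it alternates between solving a simpler game built around priors and revising that game with the resulting Q-function.
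Our simpler game is turn-based rather than entropy-regularized.
The algorithm remembers every number it has seen at each state and lets the turn-based game choose among their combinations.
It therefore never needs to know at which states its estimates are good.

\paragraph{Contributions.}
For known games with a fixed number of actions per agent:
(1) we prove the doubly logarithmic bound on the number of turn-based games solved by STA (Theorem~\ref{thm:main});
(2) we show that exact comparison of undiscounted values is equivalent to a turn-based problem (Theorem~\ref{thm:equiv}); and
(3) we obtain, to our knowledge, the first algorithm for this comparison that uses subexponentially many arithmetic operations (Corollary~\ref{cor:subexp}).
We do not prove a polynomial bound, and the count in (3) is not a bound on bit operations.

\section{Background}

\paragraph{Two-agent Zero-sum Stochastic Games.}
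A game has $n$ states, transition probabilities $\mathcal T(s'|s,a,b)$, rewards $\mathcal R(s,a,b)\in[0,1]$, and a discount factor $\gamma=1-\lambda\in(0,1)$.
The Player chooses the row $a$ and maximizes, and the Opponent chooses the column $b$ and minimizes.
By duplicating actions, we give both agents exactly $m$ actions.
Throughout, $m$ is fixed, and constants in $O(\cdot)$ depend only on $m$.
Payoffs are normalized as $\lambda\sum_t\gamma^t\mathcal R_t$.
For $V\in\mathbb R^n$, define the $m\times m$ matrices
\[
Q_s(V)_{ab}=\lambda\mathcal R(s,a,b)+\gamma\sum_{s'}\mathcal T(s'|s,a,b)V(s'),
\qquad U_s(V)=Q_s(V)-V(s).
\]
Inequalities and the addition of scalars are understood entrywise.

\paragraph{Nash Equilibrium.}
We write $\val$ for the value of a matrix game, and $V^\star$ or $V^\lambda$ for the Nash value of the stochastic game.
A policy is $\epsilon$-optimal if it guarantees $V^\star$ up to $\epsilon$ at every state.
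The undiscounted (limit-average) value exists and equals $V^0=\lim_{\lambda\to0}V^\lambda$~\cite{mn}.
Reachability games are a special case.
The problem $\Value_m$ asks, given rational $\mathcal T$ and $\mathcal R$, a state $s$ and a rational $\omega$, whether $V^0(s)\ge\omega$.

\paragraph{Turn-based Games.}
A simple stochastic game~\cite{condon} is a graph with two sinks, worth $1$ and $0$, whose other nodes are maximizing, minimizing or chance nodes of out-degree two.
We require that every policy pair reaches a sink almost surely.
In a \emph{circuit} game, each chance node has odds $\alpha:\beta$, where $\alpha$ and $\beta$ are integers, promised to be positive, given by circuits over $\{1,+,-,\times\}$.
The problem $\CSSG$ asks whether a given node of a circuit game has value at least $1/2$.

\paragraph{Cost Model.}
An arithmetic operation is an exact addition, subtraction, multiplication, division or comparison.
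Polynomial-time reductions are meant in the usual Turing model.

\section{Sequential Turn-Based Approximations}

\subsection{Shapley's Method}

Shapley's operator is $(\B V)(s)=\val Q_s(V)$.

\begin{theorem}[\cite{shapley}]\label{thm:shapley}
The operator $\B$ is monotone, contracts the sup-norm by the factor $\gamma$, and has fixed point $V^\star$.
\end{theorem}

In particular, $\val U_s(V^\star)=0$ at every state.
Moreover, $\B Z\ge Z$ implies $V^\star\ge Z$, and $\B Z\le Z$ implies $V^\star\le Z$.

\subsection{Turn-Based Approximation}

A \emph{patch} is a nonempty polytope $C$ of $m\times m$ matrices, all of which have nonnegative value.
Suppose that each state $s$ has a finite nonempty family $\C_s$ of patches.

\paragraph{Step 1.}
For each patch $C$, define
\begin{equation}\label{eq:valC}
\val_C Q=\max_{U\in C}\,\min_{a,b}\,(Q-U)_{ab}.
\end{equation}
The matrix $Q-\val_CQ$ dominates a member of $C$, so $\val_CQ\le\val Q$.
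By the minimax theorem, $\val_CQ$ is the minimum of $\langle W,Q\rangle+c$ over the polyhedron
\begin{equation}\label{eq:dual}
\big\{(W,c):\ W\text{ is a distribution on action pairs},\ \ c\ge-\langle W,U\rangle\text{ for all }U\in C\big\}.
\end{equation}
This minimum is attained at a vertex.

\paragraph{Step 2.}
Form the following turn-based game.
At state $s$, the Player names a patch in $\C_s$.
The Opponent then names a vertex $(W,c)$ of~\eqref{eq:dual}.
A pair $(a,b)$ is drawn from $W$, the Player receives $c+\lambda\mathcal R(s,a,b)$, and the state moves according to $\mathcal T$.
Stages are discounted by $\gamma$.
The value $\Gamma(\C)$ of this game is the fixed point of the monotone contraction
\begin{equation}\label{eq:tb}
V\longmapsto\Big(\max_{C\in\C_s}\val_CQ_s(V)\Big)_s .
\end{equation}
Hence $\Gamma(\C)\le V^\star$, and adding patches cannot decrease $\Gamma(\C)$.

The next lemma is the only step in our convergence proof that involves more than one state.
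It uses the familiar comparison at a state of largest error, as in~\cite[Lemma 2.3]{acit}.

\begin{lemma}\label{lem:witness}
Let $V=\Gamma(\C)$, let $s$ maximize $V^\star-V$, and suppose that this maximum exceeds $\epsilon$. Then
\begin{enumerate}
\item[(i)] $U_s(V)\ge U_s(V^\star)+\lambda\epsilon$;
\item[(ii)] every matrix $U'$ in a patch of $\C_s$ has an entry with $U_s(V)_{ab}\le U'_{ab}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ be the maximum. Every entry of $U_s(V)-U_s(V^\star)$ is at least $D-\gamma D$, which gives (i).
By \eqref{eq:valC} and \eqref{eq:tb}, $V(s)\ge\min_{a,b}(Q_s(V)-U')_{ab}$, which gives (ii).
\end{proof}

Thus, at some unknown state, $U_s(V)$ is an upper bound on the true matrix, and in some entry it is at least as good as any given member of a patch.
We will use upper bounds to build patches that reach much closer to the true matrix.

\subsection{Priors and Patches}\label{sec:patches}

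Fix a constant $\kappa_0=2^{2^{j_0}}\ge8m$, large enough for Lemma~\ref{lem:approx}, and put
\[
\sigma=\kappa_0^{-4^{m+1}},\qquad \mu=\lambda\epsilon/2 .
\]
Let $\ell\ge j_0+2m+2$ be the least integer with $(1+\sigma)^{-2^\ell}\le\mu/(2m)$. Then
\[
\ell=O\Big(\log\log\frac{4}{(1-\gamma)\epsilon}\Big).
\]
Let $\mathcal E=\{2^{-2^j}:j_0\le j\le\ell\}$, and let $\nu=2^{-2^\ell}$ be its least element.
A \emph{ceiling} is an $m\times m$ matrix $\bar U$, regarded as a guess for an upper bound on $U_s(V^\star)$.

\paragraph{The Prior of a Ceiling.}
An index vector $i\in\{0,\dots,2^\ell-1\}^m$ defines weights $\rho_a=(1+\sigma)^{-i_a-1}$.
It is \emph{feasible} if
\begin{equation}\label{eq:prior}
x\tr\bar U\ge0\quad\text{for some }x\text{ with }\rho\le x\le(1+\sigma)\rho .
\end{equation}
Choose $i_1,\dots,i_m$ in order.
By convexity, the values of $i_a$ that extend the earlier choices to a feasible vector form an interval of integers.
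Take the member of this interval divisible by the highest power of two, counting $0$ as divisible by $2^\ell$.
It is unique, because between two odd multiples of $2^j$ lies a multiple of $2^{j+1}$.
The resulting $\rho$ is the (unnormalized) \emph{prior} of $\bar U$.
A ceiling with no feasible vector is discarded.

\paragraph{The Patches of a Ceiling.}
For a matrix $U$, let $u_b$ be column $b$ of $\diag(\rho)U$, and define $\bar u_b$ likewise from $\bar U$.
We call these the scaled columns.
A \emph{pattern} consists of distinct pivot columns $p_1,\dots,p_r$ with $r\ge0$, a level $k(b)\in\{0,\dots,r\}$ for every other column, and tolerances $\tau,\tau_1,\dots,\tau_r\in\mathcal E$ with $\tau_k\le\tau$.
Put
\[
P_k=[u_{p_1}\cdots u_{p_k}],\qquad
\bar P_k=[\bar u_{p_1}\cdots\bar u_{p_k}],\qquad
\Pi_k=\bar P_k\bar P_k^+,\qquad
E_k=(P_k-\bar P_k)\bar P_k^+,
\]
where $^+$ denotes the pseudoinverse, and put $\Pi_0=E_0=0$ and $\tau_0=0$.
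The pattern is \emph{admissible} if $\bar P_r$ has full column rank and $|\Pi_r\one|_\infty\le\tau$.
In that case $P_k=(I+E_k)\bar P_k$ for all $k$.
An admissible pattern defines the set of all $U$ such that
\begin{enumerate}
\item[(P1)] every $u_b$ lies in $[-4,4]^m$;
\item[(P2)] for each $k$, all entries of $E_k$ have absolute value at most $\tau_k$;
\item[(P3)] for each non-pivot $b$, with $k=k(b)$, there is an $h$ in the range of $\Pi_k$ for which the vector $w=u_b-(\Pi_k+E_k)\bar u_b-h$ satisfies
\[
\one\tr w\ \ge\ 3m\tau|w|_1+2m\tau_k|h|_1 .
\]
\end{enumerate}
Since $E_k$ is affine in $U$, this set is a polytope with a description of constant size.
Lemma~\ref{lem:valid} shows that it is a patch whenever it is nonempty.
These sets are the patches of $\bar U$, and there are $O(\ell^{m+1})$ of them.
Informally, the Player adjusts the prior so that the pivot columns pay exactly zero, and (P3) ensures that the remaining columns then pay at least zero.

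\subsection{Sequential Turn-Based Approximation Algorithm}

Algorithm~\ref{alg:sta} keeps one list of numbers for each state and action pair.
Like double oracle methods~\cite{mgb}, it solves a growing sequence of restricted games.

\begin{algorithm}[h]
\caption{STA}\label{alg:sta}
\textbf{Inputs:} a game, an accuracy $\epsilon\in(0,1)$, a number of rounds $M$\;
Set $\mathcal L(s,a,b)=\{2\}$ for all $s,a,b$\;
\For{$t=1,\dots,M$}{
At each state $s$, form all ceilings with $\bar U_{ab}\in\mathcal L(s,a,b)$ for every $a,b$, and compute their priors\;
Let $\C_s$ consist of the patches of these ceilings and the patch $\{0\}$\;
Solve the turn-based game: $V_t\leftarrow\Gamma(\C)$\;
Add $U_s(V_t)_{ab}-\mu$ to $\mathcal L(s,a,b)$ for all $s,a,b$\;
}
\Return $V_M$.
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $m$. There is a choice $M=O(n\ell^{m+1})$, depending only on $n$, $m$ and $\ell$, such that on every game with real data STA returns a vector with
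\[
V^\star-\epsilon\le V_M\le V^\star .
\]
Each turn-based game has size $(n\ell)^{O(1)}$.
Apart from solving these games exactly, STA uses $(n\ell)^{O(1)}$ arithmetic operations.
\end{theorem}

\begin{proof}
We outline the argument, which is given in full in Appendices~\ref{app:patch} and~\ref{app:conv}.
Charge each round to a state of largest error.
The rounds charged to one state produce a decreasing sequence of valid ceilings, along which the prior changes fewer than $(\ell+1)^m$ times.
While the prior is unchanged, each round brings some entry of the ceiling at least twice as close to its last value under that prior.
The improvement is superlinear away from a bounded number of critical scales, so each prior lasts for $O(\ell)$ rounds.
\end{proof}

STA also yields $\epsilon$-optimal stationary policies within the same bounds.
Run it with accuracy $\lambda\epsilon/2$ and solve the matrix games $Q_s(V_M)$.
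The resulting policies lose at most $\lambda\epsilon$ in each matrix game $Q_s(V^\star)$, and therefore at most $\epsilon$ in the stochastic game.

\section{Exact Values of Undiscounted Games}

Theorem~\ref{thm:main} allows both $\epsilon$ and $1-\gamma$ to be doubly exponentially small at polynomial cost.
This gives one half of the following equivalence.

\begin{theorem}\label{thm:equiv}
For every fixed $m\ge2$, the problems $\Value_m$ and $\CSSG$ are polynomial-time Turing equivalent.
\end{theorem}

\begin{proof}
The details are in Appendix~\ref{app:exact}.
In one direction, we run STA with all numbers stored as circuits.
In the other, we replace each chance node by $2\times2$ games in which the Opponent's equilibrium policy reproduces the prescribed odds.
\end{proof}

Consequently, any fixed number of actions reduces to two.
Also, $\Value_m$ belongs to $\mathrm P^{\mathrm{PosSLP}}$ if and only if $\CSSG$ does.
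A deterministic strongly polynomial algorithm for simple stochastic games would therefore match the lower bound of~\cite{ac}.
The turn-based algorithms available today give the following unconditional bounds.

\begin{corollary}\label{cor:subexp}
Fix $m$. There are randomized algorithms, always correct, that
\begin{enumerate}
\item[(i)] compute $\epsilon$-optimal policies of a discounted game with an expected $2^{O(\sqrt{n\log(n\ell)})}\ell^{O(1)}$ arithmetic operations;
\item[(ii)] decide an instance of $\Value_m$ of length $N$ with an expected $2^{O(\sqrt{n\log N})}N^{O(1)}$ arithmetic operations.
\end{enumerate}
\end{corollary}

\begin{proof}
We use the random-facet algorithm~\cite{msw,ludwig,halman,zwick}.
Consider a discounted or stopping turn-based game in which one agent has $n$ states and at most $A$ actions in total.
The algorithm finds an optimal policy for that agent in an expected $2^{O(\sqrt{n\log A})}A^{O(1)}$ steps, whatever the numerical data.
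Each step tests an action for improvement or evaluates a policy against a best response.

In the games solved by STA, the Player has $n$ states and $A=(n\ell)^{O(1)}$.
Once the Player's policy is fixed, the Opponent faces a Markov decision process with $n$ states and $O(1)$ actions at each.
The same algorithm solves it with an expected $2^{O(\sqrt{n\log(2n)})}$ linear systems.
Theorem~\ref{thm:main} now gives (i).
Together with Lemma~\ref{lem:gap}, for which $\ell=N^{O(1)}$, it gives (ii).
\end{proof}

\section{Conclusions and Future Work}

For a fixed number of actions, simultaneous moves can be removed with a number of revisions that is linear in the number of states and polynomial in the double logarithms of the horizon and the inverse accuracy.
Exact comparison of undiscounted values is thereby equivalent to a turn-based problem.
Whether that problem lies in $\mathrm P^{\mathrm{PosSLP}}$ remains open.
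So does the case of unbounded action sets, since STA forms exponentially many ceilings in $m^2$.
The constants are large even for small $m$, and we make no claim about practical speed or about learning from samples.

\begin{appendices}

\section{Derivation of the Patches}\label{app:patch}

We fix a ceiling $\bar U$ with prior $\rho$ and use the notation of Section~\ref{sec:patches}.

\subsection{Validity}

\begin{lemma}\label{lem:valid}
If $U$ satisfies (P2) and (P3) for an admissible pattern, then $\val U\ge0$.
\end{lemma}

\begin{proof}
As an operator on the sup-norm, $E_r\tr$ has norm at most $m\tau\le1/8$.
We may therefore define $x$ by
\[
(I+E_r)\tr x=\one-\Pi_r\one .
\]
Then $|x|_\infty\le(1+\tau)/(1-m\tau)\le2$, and $|x-\one|_\infty\le\tau+2m\tau\le3m\tau<1$. In particular $x>0$.
On the pivot columns,
\[
x\tr P_r=x\tr(I+E_r)\bar P_r=(\one-\Pi_r\one)\tr\bar P_r=0 .
\]
Let $b,k,h,w$ be as in (P3).
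Both $(\Pi_k+E_k)\bar u_b$ and $(I+E_k)h$ lie in the column span of $P_k$, so both are orthogonal to $x$. Hence
\[
x\tr u_b=x\tr w-x\tr E_kh\ \ge\ \one\tr w-3m\tau|w|_1-2m\tau_k|h|_1\ \ge\ 0 .
\]
The mixed action proportional to $\diag(\rho)x$ thus guarantees at least $0$ in $U$.
\end{proof}

\subsection{Accuracy}

The next lemma takes the place of a Lipschitz assumption on Nash policies.
Its proof uses Gram--Schmidt orthogonalization with column pivoting~\cite{bg}.
Counting progress relative to finitely many critical scales is in the spirit of layered interior point methods~\cite{vy}.

\begin{lemma}\label{lem:approx}
If $\kappa_0$ is large enough in terms of $m$, there is a constant $c_0$, depending only on $m$ and $\kappa_0$, with the following property.
Let $u_1,\dots,u_m\in[-3,2]^m$ all be orthogonal to some $x\in[1,1+\sigma]^m$.
Let $\mathcal D$ consist of $1$ and of the nonzero numbers $\dist(u_b,\spn\{u_j:j\in J\})$, over all columns $b$ and sets of columns $J$. Define
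\[
\psi(\eta)=\max_{D\in\mathcal D}\ \min\{D/\eta,\ \eta/D\}.
\]
For each $b$, let $\eta_b\in[\nu,5m]$ satisfy $|u_b-\bar u_b|_2\le\eta_b$, and let $a(b)$ be any row.
Then some patch of $\bar U$ contains a matrix with scaled columns $u_b+z_be_{a(b)}$, where $e_a$ is the $a$th unit vector and
\begin{equation}\label{eq:z}
0\le z_b\le\eta_b\min\Big\{\frac1{4m},\ c_0\sqrt{\psi(\eta_b)}\Big\}.
\end{equation}
\end{lemma}

The bound for column $b$ does not involve the accuracy of the other columns.
This matters because Lemma~\ref{lem:witness} gives no control over which column is improved.

\begin{proof}
Until the last paragraph, the implied constants do not depend on $\kappa_0$.

\emph{Pivots.}
Put $v_b=u_b/\eta_b$.
Order the columns greedily: $p_k$ is a remaining column whose vector $v_b$ is farthest from $\spn\{v_{p_1},\dots,v_{p_{k-1}}\}$.
Call this distance $\phi_k$.
Then $\phi_1\ge\dots\ge\phi_m$, and $\phi_m=0$ because all columns are orthogonal to $x$.
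Among the $m+1$ numbers $\kappa=\kappa_0^{4^i}$ with $0\le i\le m$, choose one such that $(\kappa,\kappa^4]$ contains no $\phi_k$.
Let $r$ be the number of indices with $\phi_k>\kappa^4$, take $p_1,\dots,p_r$ as pivots, and set $\tau=\kappa^{-2}\in\mathcal E$.
Note that $\sigma\le\kappa^{-4}$.

Let $q_1,\dots,q_r$ be the orthonormal Gram--Schmidt vectors of the pivots.
The greedy rule gives $|q_i\tr v_b|\le\phi_i$ for every $b$. Hence, for $1\le k\le r$,
\[
[v_{p_1}\cdots v_{p_k}]=[q_1\cdots q_k]\diag(\phi_1,\dots,\phi_k)\,G_k ,
\]
where $G_k$ is unit upper triangular with entries in $[-1,1]$. So $\|G_k^{-1}\|=O(1)$.
This has two consequences.
First, the least singular value of $[v_{p_1}\cdots v_{p_k}]$ is $\Omega(\phi_k)$.
Second, the orthogonal projection of any $u_b$ on the span of $P_k$ has the form
\begin{equation}\label{eq:coef}
P_kf,\qquad\text{with } |f_i|\,\eta_{p_i}=O(\eta_b)\text{ for all }i .
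\end{equation}

The matrix with columns $\bar u_{p_i}/\eta_{p_i}$, $i\le k$, differs from $[v_{p_1}\cdots v_{p_k}]$ by a matrix of norm at most $\sqrt m$.
For large $\kappa_0$ it therefore has full column rank and a pseudoinverse of norm $O(1/\phi_k)$.
The matrix $E_k$ is unchanged when the columns of $P_k$ and $\bar P_k$ are rescaled by the same factors. It follows that
\[
\|E_k\|_2\le c_1/\phi_k\le c_1\kappa^{-4}\le\tau
\]
for a constant $c_1$ and large $\kappa_0$.
Let $\tau_k$ be the least element of $\mathcal E$ that is at least $c_1/\phi_k$.
Then (P2) holds. Either $\tau_k=\nu$ or $\tau_k^2<c_1/\phi_k$, so
\begin{equation}\label{eq:tau}
\tau_k\le\min\big\{\tau,\ \nu+\sqrt{c_1/\phi_k}\big\}.
\end{equation}
From $x\tr P_r=0$ we get $\Pi_r(I+E_r)\tr x=0$.
Thus $\Pi_r\one=\Pi_r(\one-x-E_r\tr x)$ has norm $O(\kappa^{-4})$, which is at most $\tau$ for large $\kappa_0$.
The pattern will therefore be admissible.

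\emph{Other columns.}
Put $z_b=0$ for the pivots.
For a non-pivot $b$, let $d_j$ be the distance from $u_b$ to the span of $P_j$, with $d_0=|u_b|_2$.
Let $k=k(b)$ be the least index with $d_k\le\kappa\eta_b$.
We have $k\le r$ because $\phi_{r+1}\le\kappa$.
Write $u_b=P_kf+g$ with $f$ as in~\eqref{eq:coef}.
Then $|g|_2=d_k$ and $x\tr g=0$.
Set
\[
h=\Pi_k(\bar P_kf-\bar u_b)=\Pi_k\big((\bar P_k-P_k)f-g+u_b-\bar u_b\big).
\]
If $k=0$, this means $g=u_b$ and $h=0$.
By~\eqref{eq:coef}, $|h|_2=O(\kappa\eta_b)$.
Since $(I+E_k)h=P_kf-(\Pi_k+E_k)\bar u_b$, the vector in (P3) is
\[
w=g+E_kh .
\]
Here $|E_kh|_1\le m\tau_k|h|_1$ and $|\one\tr g|=|(\one-x)\tr g|\le\tau|g|_1$.

Adding $ze_{a(b)}$ to $u_b$, with $z\ge0$, increases $\one\tr w-3m\tau|w|_1$ by at least $(1-3m\tau)z\ge z/2$.
Condition (P3) therefore holds after adding $z_be_{a(b)}$, where
\begin{equation}\label{eq:margin}
z_b=2\big(|\one\tr w|+3m\tau|w|_1+2m\tau_k|h|_1\big)=O(\tau d_k+\kappa\tau_k\eta_b).
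\end{equation}
As $d_k\le\kappa\eta_b$ and $\tau_k\le\tau=\kappa^{-2}$, this is $O(\eta_b/\kappa)$, which is at most $\eta_b/(4m)$ for large $\kappa_0$.
In particular $z_b\le5/4$, so (P1) holds.

\emph{The second bound.}
Now fix $\kappa_0$, so that $\kappa=O(1)$.
If $d_k>0$, then $d_k\le\kappa\eta_b$ implies
\[
\tau d_k/\eta_b\le\min\{d_k/\eta_b,\ \eta_b/d_k\}\le\psi(\eta_b)\le\sqrt{\psi(\eta_b)} .
\]
If $k\ge1$, the greedy rule and the minimality of $k$ give $\phi_k\ge d_{k-1}/\eta_b>1$, so $1/\phi_k\le\psi(\eta_b)$.
Finally, $\nu=O(\sqrt{\psi(\eta_b)})$ because $1\in\mathcal D$ and $\nu\le\eta_b\le5m$.
Substituting these bounds into \eqref{eq:tau} and \eqref{eq:margin} completes the proof of~\eqref{eq:z}.
\end{proof}

\section{Convergence of the STA Algorithm}\label{app:conv}

Call round $t$ \emph{active} if $\max_s(V^\star-V_t)(s)>\epsilon$, and charge it to one maximizing state.
Fix a state $s$, and let $t_1<t_2<\cdots$ be the rounds charged to it.
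Define
\begin{equation}\label{eq:ceil}
\bar U^1=2\cdot\one\one\tr,\qquad
\bar U^{j+1}=\min\{\bar U^j,\ U_s(V_{t_j})-\mu\}\quad\text{(entrywise)}.
\end{equation}
The algorithm does not know which rounds are charged to $s$.
Nevertheless, $\bar U^j$ is one of the ceilings that it forms at $s$ in round $t_j$.
By Lemma~\ref{lem:witness}(i),
\begin{equation}\label{eq:upper}
-1\le U_s(V^\star)+\mu\le\bar U^j\le2 .
\end{equation}

\subsection{The Number of Priors}

\begin{lemma}\label{lem:priors}
Every $\bar U^j$ has a prior.
The indices $j$ split into at most $(\ell+1)^m$ blocks of consecutive indices on which the prior is constant.
\end{lemma}

\begin{proof}
Let $x^\star$ be an optimal mixed action in $U_s(V^\star)$, and put $x=\frac12(x^\star+\frac\mu m\one)$.
The entries of $U_s(V^\star)$ are at least $-1$, so $x\tr U_s(V^\star)\ge-\mu/2$.
Since $\one\tr x\ge1/2$, \eqref{eq:upper} gives $x\tr\bar U^j\ge0$.
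The coordinates of $x$ lie in $[\mu/(2m),1]$, which is covered by the intervals in~\eqref{eq:prior}.
So a feasible index vector exists.

As $\bar U^j$ decreases, the feasible set shrinks.
The index $i_1$ changes only when its current value becomes infeasible, and the highest power of two dividing it then strictly decreases.
It therefore changes at most $\ell$ times.
The same holds for $i_a$ on any stretch where $i_1,\dots,i_{a-1}$ are constant.
\end{proof}

\subsection{The Number of Rounds for One Prior}

\begin{lemma}\label{lem:block}
Each block has $O(\ell)$ indices.
\end{lemma}

\begin{proof}
Let $\rho$ be the prior of the block, and scale all columns by $\rho$.
Both $\mu$ and $\rho_a$ are at least $(1+\sigma)^{-2^\ell}$, and $(1+\sigma)^2\le2$. Hence $\mu\rho_a\ge\nu$ for every $a$.

We measure progress towards the \emph{last} ceiling of the block.
Let $\hat u_b\in[-1,2]^m$ be its scaled columns.
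By~\eqref{eq:prior}, some $x\in[1,1+\sigma]^m$ satisfies $x\tr\hat u_b\ge0$ for all $b$. Put
\[
\chi_b=\frac{x\tr\hat u_b}{x\tr\one}\in[0,2],\qquad u_b=\hat u_b-\chi_b\one\in[-3,2]^m .
\]
Then $x\tr u_b=0$ for all $b$.
The set $\mathcal D$ and the function $\psi$ of Lemma~\ref{lem:approx} are thus fixed throughout the block, and $|\mathcal D|=O(1)$.

Let $j$ be an index of the block other than the last, and let $\bar u^j_b$ be the scaled columns of $\bar U^j$.
Define the gaps $\delta^j_{ab}=(\bar u^j_b-\hat u_b)_a\in[0,3]$, which are nonincreasing in $j$.
For each $b$, let $a(b)$ be a row with the largest gap, call this gap $\delta_b$, and set
\[
\eta_b=\max\{\nu,\ m(\delta_b+\chi_b)\}\le5m .
\]
Lemma~\ref{lem:approx} gives a matrix in a patch of $\bar U^j$ with scaled columns $\hat u_b-\chi_b\one+z_be_{a(b)}$.
Apply Lemma~\ref{lem:witness}(ii) to this matrix in round $t_j$.
By~\eqref{eq:ceil}, some entry $(a,b)$ satisfies
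\[
0\le\delta^{j+1}_{ab}\le-\chi_b+z_b\,(e_{a(b)})_a-\mu\rho_a .
\]
This forces $a=a(b)$ and $z_b\ge\chi_b+\nu$.
By~\eqref{eq:z} we then have $\eta_b>\nu$, so $\eta_b=m(\delta_b+\chi_b)$ and $\chi_b\le z_b\le(\delta_b+\chi_b)/4$.
Hence $\chi_b\le\delta_b/3$, $\nu\le z_b\le\delta_b/3$, and $\delta_b\le\eta_b\le2m\delta_b$.
The last inequalities imply $\psi(\eta_b)\le2m\,\psi(\delta_b)$.
Writing $\delta=\delta^j_{ab}=\delta_b$, we conclude that
\begin{equation}\label{eq:rec}
\nu\le\delta\le3,\qquad
\delta^{j+1}_{ab}\le\delta\min\big\{\tfrac12,\ c_2\sqrt{\psi(\delta)}\big\}
\end{equation}
for a constant $c_2$. Assign the index $j$ to this entry.

Fix an entry, and let $y_1,y_2,\dots$ be the values of $\log_2(1/\delta)$ at the indices assigned to it.
They lie in $[-2,2^\ell]$.
Let $Y=\{\log_2(1/D):D\in\mathcal D\}$, a set that contains $0$.
Since $\psi(2^{-y})=2^{-\dist(y,Y)}$, \eqref{eq:rec} gives
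\[
y_{i+1}-y_i\ \ge\ \max\big\{1,\ \tfrac12\dist(y_i,Y)-\log_2c_2\big\}\ \ge\ c_3\big(1+\dist(y_i,Y)\big)
\]
for a constant $c_3>0$.
Group the $y_i$ according to a nearest point of $Y$ and the integer $k\in\{0,\dots,\ell\}$ with $2^k\le1+\dist(y_i,Y)<2^{k+1}$.
The members of one group lie in an interval of length $2^{k+2}$ and are at least $c_32^k$ apart.
So there are $O(\ell)$ groups, each with $O(1)$ members.
Summing over the $m^2$ entries proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:priors} and~\ref{lem:block}, any run has $O(n\ell^{m+1})$ active rounds.
If $M$ exceeds this bound, some round is inactive.
The families $\C_s$ only grow, so $V_1\le\dots\le V_M\le V^\star$, and the accuracy claim follows.

Each state has at most $M^{m^2}$ ceilings.
A prior is found with $\ell^{O(1)}$ operations, by binary search on each index, repeated squaring, and linear programs of constant size.
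Each ceiling has $O(\ell^{m+1})$ patterns.
For each pattern, testing admissibility and nonemptiness and listing the $O(1)$ vertices of~\eqref{eq:dual} are problems of constant size, which take $O(1)$ arithmetic operations.
\end{proof}

\section{Equivalence with Circuit Games}\label{app:exact}

\subsection{Choice of the Discount Factor}

The following bound is of a standard kind; compare~\cite{hklmt,ob}.

\begin{lemma}\label{lem:gap}
There are polynomials $q_1,q_2$ such that, for every instance of $\Value_m$ of length $N$, the numbers $\Delta=2^{-2^{q_1(N)}}$ and $\lambda_0=2^{-2^{q_2(N)}}$ satisfy
\[
V^0(s)\ge\omega\ \Rightarrow\ V^{\lambda_0}(s)>\omega-\Delta/3,
\qquad
V^0(s)<\omega\ \Rightarrow\ V^{\lambda_0}(s)<\omega-2\Delta/3 .
\]
\end{lemma}

\begin{proof}
We use effective quantifier elimination~\cite[Theorem 14.16]{bpr}.
Consider a formula over the reals of length $N^{O(1)}$, with integer coefficients, bounded degree, a bounded number of quantifier blocks and one free variable.
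It is equivalent to a quantifier-free formula whose integer coefficients have $2^{N^{O(1)}}$ bits.
By Cauchy's root bound, every nonzero boundary point of the set it defines has absolute value at least $2^{-2^{N^{O(1)}}}$.

The statement $V=V^\lambda$ says that at each state there are mixed actions with $x\tr U_s(V)\ge0$ and $U_s(V)y\le0$.
This is an existential formula of degree three.
The definition of a limit then gives a formula of the above kind for the single point $\omega-V^0(s)$.
So this number is either zero or at least $\Delta$ in absolute value, for a suitable $q_1$.

The number $\Delta$ is defined by $q_1(N)$ squarings.
Hence the sets of $\lambda\in(0,1)$ with $V^\lambda(s)>\omega-\Delta/3$, and with $V^\lambda(s)<\omega-2\Delta/3$, also have formulas of this kind.
For a suitable $q_2$, neither has a boundary point in $(0,\lambda_0]$.
In each of the two cases of the lemma, the corresponding set contains all small $\lambda$, and therefore contains $\lambda_0$.
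\end{proof}

\subsection{Reduction of $\Value_m$ to $\CSSG$}

Compute $\lambda_0$ and $\Delta$ by repeated squaring, and run STA with $\lambda=\lambda_0$ and $\epsilon=\Delta/10$.
By Lemma~\ref{lem:gap}, $V^0(s)\ge\omega$ if and only if $V_M(s)>\omega-\Delta/2$.
Since $\ell=N^{O(1)}$, it remains to simulate polynomially many arithmetic operations and turn-based solves.

Store each number as a ratio of two gates of one growing integer circuit.
To test whether a gate has value $z>0$, ask the oracle about a single chance node with odds $(z^2+z+1):(z^2+2)$ between the sinks $1$ and $0$.

To solve a turn-based game of STA, map its stage rewards into $[0,\lambda]$ by one increasing affine function.
This preserves optimal policies.
After a stage with reward $r$, move to sink $1$ with probability $r$, move to sink $0$ with probability $\lambda-r$, and otherwise continue.
Delete edges of probability zero and replace nodes of large out-degree by binary trees.
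The result is a circuit game of polynomial size.

The oracle can compare the values $v$ and $v'$ of two circuit games.
Indeed, exchanging the agents and the sinks turns $v'$ into $1-v'$, and a fair coin between the two games has value $(v+1-v')/2$.
At each decision node $i$ in turn, use such comparisons to delete an edge whose removal leaves the value at $i$ unchanged.
Such an edge exists because pure stationary optimal policies exist.
No other value changes, since the value at $i$ and the optimality equations at the other nodes determine all values uniquely.
The edges that remain at the end form an optimal policy pair, and $V_t$ follows from a linear system.

\subsection{Reduction of $\CSSG$ to $\Value_2$}

Take a circuit game with value vector $v$ and initial node $s_0$.
We construct, in polynomial time, a two-action game in which $V^0(s_0)\ge1/2$ if and only if $v(s_0)\ge1/2$.

\paragraph{Auxiliary States.}
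We first evaluate the circuits inside a game, as is also done in the PosSLP-hardness proof of~\cite{ac}.
Call $\xi\in[-\frac12,\frac12]$ \emph{available} if we have built states with undiscounted values $\frac12+\xi$ and $\frac12-\xi$.
Absorbing states make $0$ and $\frac12$ available.

If $\xi$ and $\zeta$ are available, a fair coin makes $(\xi\pm\zeta)/2$ available.
For products, let the agents choose $a,b\in\{-1,1\}$.
Move to the states of values $\frac12+\frac{ab}2$, $\frac12+a\xi$ and $\frac12+b\zeta$ with probabilities $\frac12$, $\frac14$ and $\frac14$.
The expected value of the successor is
\[
\tfrac12+\tfrac14\big((a+\zeta)(b+\xi)-\xi\zeta\big).
\]
Each agent can make its own factor have mean zero, so the new state has value $\frac12-\xi\zeta/4$.
Repeating this with $-\xi$ shows that $\xi\zeta/4$ is available.

Represent an integer $z$ by a pair $(cz,c)$ of available numbers with $c>0$, starting with $(\frac12,\frac12)$ for $1$.
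From $(cz,c)$ and $(c'z',c')$, a constant number of new states gives the pairs $(cc'zz'/4,\,cc'/4)$ and $(cc'(z\pm z')/8,\,cc'/8)$.
For a chance node whose odds are represented by $(c\alpha,c)$ and $(c'\beta,c')$, the numbers $cc'\alpha/4$ and $cc'\beta/4$ are available and have the same ratio.
We may therefore assume that $\alpha$ and $\beta$ are themselves positive available numbers.

\paragraph{Main States.}
Keep the maximizing and minimizing nodes.
The two sinks now pay stage rewards $1$ and $0$ and return to $s_0$.
All other main states pay $\frac12$.
A chance node with successors $j,k$ and odds $\alpha:\beta$ becomes a maximizing node that chooses between two \emph{gates}, $(j,k,\alpha,\beta)$ and $(k,j,\beta,\alpha)$.
The gate $(j,k,\alpha,\beta)$ is a $2\times2$ state with successors
\[
\begin{pmatrix}[\frac12+\alpha]&[\frac12-\beta]\\ k&j\end{pmatrix},
\]
where brackets denote the auxiliary state with the given value.

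\paragraph{Surpluses.}
Let $h$ be a vector on the main states.
Let $c$ be so close to $\frac12$ that $p=(\alpha+\frac12-c)/(\alpha+\beta)$ lies in $(0,1)$ at every gate.
Define the \emph{surplus} of a gate $i=(j,k,\alpha,\beta)$ as
\[
S_i=\tfrac12-c+\min\{h_j,\ ph_j+(1-p)h_k\}-h_i .
\]
At any other main state $i$, with reward $r_i$, let $S_i$ be the maximum or the minimum of $r_i-c+h_j-h_i$ over its successors $j$, according to who moves.
Let $Z^\lambda$ equal $c+\lambda h$ on the main states and $V^\lambda$ on the auxiliary states.
Then $\val U_i(Z^\lambda)=0$ at every auxiliary state.

\begin{lemma}\label{lem:surplus}
If $S_i\ne0$, then $\val U_i(Z^\lambda)$ has the sign of $S_i$ for all small $\lambda$.
\end{lemma}

\begin{proof}
An entry leading to a main state $j$ equals $\lambda(r_i-c+h_j-h_i)-\lambda^2h_j$.
This settles all states other than gates.
At a gate, divide the first row by $\alpha+\beta$ and the second by $\lambda$, which preserves the sign of the value.
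As $\lambda\to0$, the matrix tends to
\[
\begin{pmatrix}p&p-1\\ y_k&y_j\end{pmatrix},
\qquad y_l=\tfrac12-c+h_l-h_i .
\]
If the Opponent plays the first column with probability $q$, the rows pay $q+p-1$ and $qy_k+(1-q)y_j$.
The first is nonpositive exactly for $q\in[0,1-p]$, and the minimum of the second on that interval is $S_i$.
If $S_i>0$, every $q$ leaves a positive row.
If $S_i<0$, some $q<1-p$ makes both rows negative.
The value of the limit matrix thus has the sign of $S_i$, and the claim follows by continuity.
\end{proof}

Let $\Theta_i$ be the largest expected number of steps from $i$ to a sink in the circuit game, over all policy pairs.
It is finite, and it is zero at the sinks.
For $\theta>0$, set $h^\pm=v\pm\theta\Theta$ on the original nodes.
At a gate $i=(j,k,\alpha,\beta)$, set
\[
h^\pm_i=\min\Big\{h^\pm_j,\ \frac{\alpha h^\pm_j+\beta h^\pm_k}{\alpha+\beta}\Big\}\pm\frac\theta2 .
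\]
For the two gates of a chance node, the larger of the two minima is the weighted mean itself.
Moreover, every move of the circuit game decreases $\Theta$ by at least $1$ in expectation.
Hence, for $c=\frac12$, every main state other than a sink has surplus at most $-\theta/2$ under $h^+$ and at least $\theta/2$ under $h^-$.
Both sinks have surplus $v(s_0)-\frac12\pm\theta\Theta_{s_0}$.

Suppose that $v(s_0)<\frac12$.
For small $\theta$, all surpluses of $h^+$ are negative at $c=\frac12$, and by continuity also at some $c<\frac12$.
Lemma~\ref{lem:surplus} gives $\B Z^\lambda\le Z^\lambda$ for small $\lambda$.
Hence $V^\lambda\le Z^\lambda$, and $V^0(s_0)\le c<\frac12$.

Suppose that $v(s_0)\ge\frac12$.
Raise the rewards of the two sinks by some $\epsilon'>0$.
For small $\theta$, all surpluses of $h^-$ are then positive at $c=\frac12$.
The same argument shows that the modified game has undiscounted value at least $\frac12$ at $s_0$.
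The modification changes values by at most $\epsilon'$, and $\epsilon'$ is arbitrary, so $V^0(s_0)\ge\frac12$.

Since $\Value_2$ is a special case of $\Value_m$, this completes the proof of Theorem~\ref{thm:equiv}.\qed

\end{appendices}

\begin{thebibliography}{99}
\bibitem{shapley} L.~S. Shapley, ``Stochastic games,'' \emph{Proc. Natl. Acad. Sci.}, vol.~39, 1953.
\bibitem{littman} M.~L. Littman, ``Markov games as a framework for multi-agent reinforcement learning,'' in \emph{ICML}, 1994.
\bibitem{gzt} Y.~Guan, Q.~Zhang, and P.~Tsiotras, ``Learning Nash equilibria in zero-sum stochastic games via entropy-regularized policy approximation,'' arXiv:2009.00162, 2020.
\bibitem{openai} OpenAI, preprint on strongly polynomial linear programming and extremal prices, 2026.
\bibitem{fearnley} J.~Fearnley, ``How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time,'' arXiv:2612.02217, 2026.
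\bibitem{acit} A.~Asadi, K.~Chatterjee, R.~Ibsen-Jensen, and P.~Totzke, ``Approximating the values of concurrent stochastic games in polynomial time,'' arXiv:2612.28612, 2026.
\bibitem{rmdp} ``The complete computational complexity of discounted robust Markov decision processes,'' arXiv:2612.22698, 2026.
\bibitem{allender} E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen, and P.~B. Miltersen, ``On the complexity of numerical analysis,'' \emph{SIAM J. Comput.}, vol.~38, 2009.
\bibitem{ac} A.~Asadi and K.~Chatterjee, ``The computational complexity of concurrent stochastic games: Exact value and approximation,'' arXiv:2611.30447, 2026.
\bibitem{hklmt} K.~A. Hansen, M.~Kouck\'y, N.~Lauritzen, P.~B. Miltersen, and E.~P. Tsigaridas, ``Exact algorithms for solving stochastic games,'' in \emph{STOC}, 2011.
\bibitem{ob} M.~Oliu-Barton, ``New algorithms for solving stochastic games,'' arXiv:1810.13019, 2018.
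\bibitem{mn} J.-F. Mertens and A.~Neyman, ``Stochastic games,'' \emph{Int. J. Game Theory}, vol.~10, 1981.
\bibitem{condon} A.~Condon, ``The complexity of stochastic games,'' \emph{Inf. Comput.}, vol.~96, 1992.
\bibitem{mgb} H.~B. McMahan, G.~J. Gordon, and A.~Blum, ``Planning in the presence of cost functions controlled by an adversary,'' in \emph{ICML}, 2003.
\bibitem{msw} J.~Matou\v{s}ek, M.~Sharir, and E.~Welzl, ``A subexponential bound for linear programming,'' \emph{Algorithmica}, vol.~16, 1996.
\bibitem{ludwig} W.~Ludwig, ``A subexponential randomized algorithm for the simple stochastic game problem,'' \emph{Inf. Comput.}, vol.~117, 1995.
\bibitem{halman} N.~Halman, ``Simple stochastic games, parity games, mean payoff games and discounted payoff games are all LP-type problems,'' \emph{Algorithmica}, vol.~49, 2007.
\bibitem{zwick} U.~Zwick, ``Improved subexponential analysis of the Random-Action-Removal algorithm for 2-player turn-based games and non-binary AUSOs,'' arXiv:2607.06334, 2026.
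\bibitem{bg} P.~Businger and G.~H. Golub, ``Linear least squares solutions by Householder transformations,'' \emph{Numer. Math.}, vol.~7, 1965.
\bibitem{vy} S.~A. Vavasis and Y.~Ye, ``A primal-dual interior point method whose running time depends only on the constraint matrix,'' \emph{Math. Program.}, vol.~74, 1996.
\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd~ed. Springer, 2006.
\end{thebibliography}

\end{document}
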